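# On the Exact Complexity of Decentralized SGD under Hessian Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the decentralized stochastic gradient (DSGD) recursion can find stationary points of non-convex functions with Lipschitz, similar Hessians. With $n$ agents, spectral gap $\rho$ and identical Hessians, the best published transient time is $O(n^{5/3}/\rho^{8/3})$, due to Li and Wai. We show that periodic step sizes and an averaged output reduce it to $\tilde O(\min\{n^{5/3}/\rho^{8/3},\ n/\rho^2+1/(n\rho^8)\})$, which is $\tilde O(n)$ on expanders and hypercubes. The second expression holds even when the Hessians differ. The squared gradient norm after $T$ iterations eventually decays as $(nT)^{-4/7}$ instead of $(nT)^{-1/2}$. For any fixed positive level of gradient heterogeneity, we prove a lower bound that matches our iteration complexity up to a constant on every lazy vertex-transitive network. It covers all step sizes in $[0,1/L]$, including adaptive ones, and all ways of averaging the iterates. It also shows that non-increasing step sizes cannot beat the transient time of Li and Wai.

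## I. Introduction

We study $n\ge2$ networked agents that jointly solve
$$\min_{\theta\in\mathbb R^d}f(\theta):=\frac1n\sum_{i=1}^nf_i(\theta),\qquad f_i(\theta)=\mathbb E_{Z\sim\mathsf B_i}[\ell(\theta;Z)],\tag{1}$$
where only agent $i$ can sample from $\mathsf B_i$, and the $f_i$ are smooth but need not be convex.

The standard method for (1) is DSGD [3]. After a *transient time*, it attains the bound of centralized SGD (CSGD) with batch size $n$ [4]. For smooth functions this time is $O(n^3/\rho^4)$ [5], and the contribution of the noise can be refined using the whole spectrum of the mixing matrix [6].

Li and Wai [1] found that the transient time is shorter when the local Hessians are Lipschitz and equal. They obtained $O(n^{4/3}/\rho^{8/3})$ relative to CSGD with step size $1/\sqrt T$. Relative to tuned CSGD, which is our benchmark, their journal version [2, Eq. (22) and Table I] gives $O(n^{5/3}/\rho^{8/3})$. (The abstract of [2] quotes $n^{2/3}$; we compare with the bound derived there.) No matching lower bound is given in [1], [2].

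Other works change the recursion. DeTAG [7] and MG-DSGD [8] accumulate gradients and use accelerated gossip to reach $\tilde O(n/\rho)$. Running several gossip rounds per gradient is an older idea; see [9].

On one machine, Fang, Lin and Zhang [10] showed that an adaptive average of SGD iterates is $\epsilon$-stationary after $\tilde O(\epsilon^{-7/2})$ steps with high probability, for Lipschitz Hessians and light-tailed noise. Cutkosky and Mehta [11] obtained this exponent in expectation with normalized momentum. Drori and Shamir [12] proved lower bounds for SGD when either the averaging or the Lipschitz Hessian is absent.

This leaves the following question.

> *Under the assumptions of [1], what is the best performance of DSGD over all step sizes, and how much of it is due to Hessian homogeneity?*

Our contributions are:

- We strengthen the main theorem of [1], [2] under the same assumptions. The new bound allows periodic step sizes and has a smaller variance term. With identical Hessians, it shortens the transient time by a polynomial factor whenever $\rho$ is polynomially larger than $n^{-1/2}$.
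- We prove a matching lower bound that is explicit in the gradient and Hessian heterogeneity. In particular, the transient time of [2] cannot be improved when $\rho\le n^{-1/2}$.
- We give a descent argument for SGD with an arbitrary square-integrable bias. It reaches the exponent of [10] in expectation, without logarithms, from four noise moments.

The recursion is unchanged, and every communication round in it counts as an iteration. Unlike [1], [2], we output an average over a time window.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For a random vector or matrix, $\|X\|_{L^4}=(\mathbb E\|X\|_F^4)^{1/4}$. The symbols $\lesssim,\asymp$ hide universal constants, and $c>0$ is a small universal constant. The symbols $\tilde O,\tilde\Theta$ also hide powers of $\log(n/\rho)$.

## II. Problem Statement and Assumptions

The agents communicate through a mixing matrix $W$ supported on an undirected graph.

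**A1.** $W$ is symmetric and doubly stochastic. Its eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_n$ satisfy $|\lambda_i|\le1-\rho$ for $i\ge2$, where $\rho\in(0,1]$.

From a common point $\theta^0$, with independent samples $Z_i^{t+1}\sim\mathsf B_i$, DSGD iterates
$$\theta_i^{t+1}=\sum_{j=1}^nW_{ij}\theta_j^t-\gamma_{t+1}\nabla\ell(\theta_i^t;Z_i^{t+1}).\tag{2}$$
Write $\bar\theta^t=\frac1n\sum_i\theta_i^t$, and let $\mathsf D>0$ satisfy $f(\theta^0)-\inf f\le\mathsf D$. The remaining assumptions are those of [1]. They hold for all $i,\theta,\theta'$, with $L,L_H>0$.

**A2.** $\|\nabla f_i(\theta)-\nabla f_i(\theta')\|\le L\|\theta-\theta'\|$ and $\|\nabla^2f_i(\theta)-\nabla^2f_i(\theta')\|\le L_H\|\theta-\theta'\|$.

**A3.** For $Z\sim\mathsf B_i$, $\mathbb E\nabla\ell(\theta;Z)=\nabla f_i(\theta)$ and $\mathbb E\|\nabla\ell(\theta;Z)-\nabla f_i(\theta)\|^4\le\sigma^4$.

**A4.** $\|\nabla f_i(\theta)-\nabla f(\theta)\|\le\varsigma$ and $\|\nabla^2f_i(\theta)-\nabla^2f(\theta)\|\le\varsigma_H$.

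Hessian homogeneity is the case $\varsigma_H=0$. It permits $\varsigma>0$.

### A. Convergence of DSGD: Known Results

We recall the result to be improved. Our proofs do not use it.

**Theorem 1** ([2, Theorem 1], refining [1, Theorem 2]). *Assume A1–A4 and $\gamma_t\equiv\gamma\le\rho/(10Ln^{1/4})$. For $\mathsf T$ uniform on $\{0,\dots,T-1\}$,*
$$\mathbb E\|\nabla f(\bar\theta^{\mathsf T})\|^2\lesssim\frac{\mathsf D}{\gamma T}+\frac{\gamma L\sigma^2}{n}+\frac{\gamma^4L_H^2(\sigma^4+\varsigma^4)}{\rho^4}+\frac{\gamma^2\varsigma_H^2(\sigma^2+\varsigma^2)}{\rho^2}.$$

Balancing the first two terms gives the CSGD bound $\sqrt{\mathsf DL\sigma^2/(nT)}$ [13]. We define the transient time as the least $T_0$ such that, for every budget $T\ge T_0$, the worst-case expected squared gradient norm of the output is at most a fixed multiple of this bound. This is the benchmark of [2, Definition 1].

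## III. Main Results

An informal example motivates our step sizes. Suppose that the $f_i$ differ by linear terms aligned with the slowest eigenvector of $W$. The distance $\alpha_t$ of an agent from the average then behaves like $\alpha_{t+1}=(1-\rho)\alpha_t+\gamma_{t+1}\varsigma$. A constant step size gives $\alpha_t\approx\gamma\varsigma/\rho$.

If only every $m$th step size is nonzero, then $\alpha_t$ is exponentially small in $\rho m$ whenever a gradient is used. But this uses only $nT/m$ samples, and the resulting bound $\sqrt{m/(nT)}$ never reaches that of CSGD. Averaging makes up the loss, since $(m/(nT))^{4/7}\le(nT)^{-1/2}$ once $T\ge m^8/n$.

### A. Convergence of DSGD: Accelerated Rate

Fix a period $m\ge1$. Set $\gamma_{t+1}=\gamma$ if $m$ divides $t$, and $\gamma_{t+1}=0$ otherwise. Thus $m=1$ is a constant step size. With $0^0=1$, define
$$\chi_m=\frac{(1-\rho)^{m-1}}{1-(1-\rho)^m},\qquad\kappa_m=\frac1n\sum_{i=2}^n\frac{\lambda_i^{2m-2}}{1-\lambda_i^{2m}},\qquad\nu_m=\sigma\sqrt{\kappa_m}+\varsigma\chi_m .$$
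Note that $\chi_1=1/\rho$, $\kappa_1\le1/\rho$ and $\nu_m\le(\sigma+\varsigma)\chi_m$.

**Output.** Given integers $1\le K\le N$, draw $S$ uniformly from $\{0,\dots,N-1\}$, independently of the samples. Each agent records its own mean and variance over a window:
$$\hat\theta_i=\frac1K\sum_{j=0}^{K-1}\theta_i^{(S+j)m},\qquad V_i=\frac1K\sum_{j=0}^{K-1}\|\theta_i^{(S+j)m}-\hat\theta_i\|^2 .$$
Let $\hat\theta$ and $V$ be the network averages of these quantities. Make two independent runs, and let $\theta_{\rm out}$ be the $\hat\theta$ of the run with the smaller $V$, breaking ties arbitrarily. This takes at most $4mN$ iterations. As in [1], [2], we do not count the final network average.

**Theorem 2.** *Assume A1–A4 and $\gamma L(1+\chi_m)\le1/204$. For $N\ge1$, set*
$$\mathcal E=\frac{\mathsf D}{\gamma N}+\frac{\sigma^2}{nN}+\Big(\frac{\gamma\sqrt{L_H}\,\sigma^2}{n}\Big)^{4/3}+\gamma^4L_H^2\nu_m^4+\gamma^2\varsigma_H^2\nu_m^2\tag{3}$$
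*and $K=\max\{1,\lceil\sigma^2/(n\mathcal E)\rceil\}$. Then $\mathbb E\|\nabla f(\theta_{\rm out})\|^2\lesssim\mathcal E$. A single run gives $\mathbb E\|\nabla f(\hat\theta)\|\lesssim\sqrt{\mathcal E}$.*

For $m=1$, the variance term has order $(\gamma/n)^{4/3}$ in place of $\gamma/n$, and the network terms are no larger than in Theorem 1. For larger $m$, the network terms decay geometrically.

For a target accuracy $\epsilon$, put
$$\mathsf G=L+\frac{\sqrt{L_H}\,\sigma^2}{n\epsilon^{3/2}},\qquad\mathsf H=\varsigma\Big(\sqrt{\frac{L_H}{\epsilon}}+\frac{\varsigma_H}{\epsilon}\Big),\qquad\mathsf H_+=L+(\sigma+\varsigma)\Big(\sqrt{\frac{L_H}{\epsilon}}+\frac{\varsigma_H}{\epsilon}\Big).$$

**Corollary 1.** *Assume A1–A4 and $\epsilon\le\epsilon_0:=\min\{L^2/L_H,(\mathsf D^2L_H)^{1/3}\}$. A periodic step size achieves $\mathbb E\|\nabla f(\theta_{\rm out})\|^2\le\epsilon^2$ within*
$$T\lesssim\frac{\mathsf{DG}}{\epsilon^2}\Big[1+\frac1\rho\log\Big(1+\frac{\mathsf H_+}{\mathsf G}\Big)\Big]\tag{4}$$
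*iterations. A constant step size achieves it within $T\lesssim\mathsf D\epsilon^{-2}(\mathsf G+\mathsf H_+/\rho)$.*

*Proof.* For (4), take $\gamma=c/\mathsf G$ and $m=1+\lceil\rho^{-1}\log(1+\mathsf H_+/\mathsf G)\rceil$, so that $\chi_m\le\mathsf G/\mathsf H_+$. For $m=1$, take $\gamma=c/(\mathsf G+\mathsf H_+/\rho)$. In both cases $\gamma\mathsf G\le c$ and $\gamma\chi_m\mathsf H_+\le c$, so Theorem 2 applies.

Let $N=\lceil\mathsf D/(c\gamma\epsilon^2)\rceil$. Every term of (3) is then at most $c\epsilon^2$; for the second term we use $\epsilon^{3/2}\le\mathsf D\sqrt{L_H}$. Rounding $N$ costs at most a factor of two, because $\epsilon^2\le L\mathsf D$. ∎

### B. Convergence of DSGD: Matching Lower Bound

**A5.** $\rho\le1/2$, the number $1-\rho$ is an eigenvalue of $W$, and every power of $W$ has a constant diagonal.

This holds for lazy vertex-transitive weights, for example on rings, tori and hypercubes. It also holds for $(1-\rho)I+\rho\mathbf 1\mathbf 1^\top/n$, so every pair $(n,\rho)$ with $\rho\le1/2$ is covered.

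**Theorem 3.** *Let $W$ satisfy A1 and A5. Let $\varsigma>0$, $0\le\varsigma_H\le\min\{L,\sqrt{\varsigma L_H}\}$ and $\epsilon\le c\min\{\varsigma,\epsilon_0\}$. For every $T$, there are an instance satisfying A2–A4 with initial gap at most $\mathsf D$, and a half-space on which $\|\nabla f\|\ge\epsilon$, with the following property.*

*With probability at least $3/4$, simultaneously for all $\gamma_1,\dots,\gamma_T\in[0,1/L]$, all iterates $\theta_i^t$ with $t\le T$ lie in the half-space if*
$$T\le c\,\frac{\mathsf{DG}}{\epsilon^2}\Big[1+\frac1\rho\log\Big(1+\frac{\mathsf H}{\mathsf G}\Big)\Big].\tag{5}$$
*For non-increasing step sizes, the same holds if $T\le c\,\mathsf D\epsilon^{-2}(\mathsf G+\mathsf H/\rho)$.*

Hence any convex combination $\theta$ of iterates from one or two runs has $\mathbb E\|\nabla f(\theta)\|^2\ge\epsilon^2/2$, even if the weights and step sizes depend on the data. When $\sigma\lesssim\varsigma$ and $\epsilon\lesssim L_H\varsigma^2/L^2$, we have $\mathsf H_+\asymp\mathsf H$. Then (4) and (5) agree up to a universal constant, logarithm included.

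The restriction on $\varsigma_H$ loses at most a factor of two. Indeed, A2 gives $\|\nabla^2(f_i-f)\|\le2L$. A central difference of $\nabla(f_i-f)$ also gives $\|\nabla^2(f_i-f)\|\le\inf_{t>0}(\varsigma/t+L_Ht)=2\sqrt{\varsigma L_H}$.

**Corollary 2.** *Fix $\mathsf D,L,L_H,\sigma,\varsigma>0$, and fix $\varsigma_H$ as in Theorem 3. The best transient time of DSGD with step sizes in $[0,1/L]$ and an averaged output is given below. The upper bounds hold for every $W$ satisfying A1. The lower bounds hold under A5 as $n/\rho\to\infty$.*

| Step sizes | $\varsigma_H=0$ | $\varsigma_H>0$ |
|---|---|---|
| non-increasing | $\Theta\big(\frac{n^{5/3}}{\rho^{8/3}}\big)$ | $\Theta\big(\frac{n^3}{\rho^4}\big)$ |
| arbitrary | $\tilde\Theta\big(\min\{\frac{n^{5/3}}{\rho^{8/3}},\frac n{\rho^2}+\frac1{n\rho^8}\}\big)$ | $\tilde\Theta\big(\min\{\frac{n^3}{\rho^4},\frac n{\rho^2}+\frac1{n\rho^8}\}\big)$ |

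*Proof.* Here constants may depend on the fixed parameters. We have $\mathsf G\asymp1+1/(n\epsilon^{3/2})$. Both $\mathsf H$ and $\mathsf H_+$ have order $\epsilon^{-1/2}$ if $\varsigma_H=0$, and order $\epsilon^{-1}$ otherwise.

The benchmark accuracy is $\epsilon\asymp(nT)^{-1/4}$. At this accuracy:

- $\mathsf G/\epsilon^2\lesssim T$ amounts to $T\gtrsim n$;
- $\mathsf H/(\rho\epsilon^2)\lesssim T$ amounts to $T\gtrsim n^{5/3}/\rho^{8/3}$ if $\varsigma_H=0$, and to $T\gtrsim n^3/\rho^4$ otherwise;
- $\mathsf G/(\rho\epsilon^2)\lesssim T$ amounts to $T\gtrsim n/\rho^2+1/(n\rho^8)$.

Apply Corollary 1 and Theorem 3, using
$$\min\{\mathsf G,\mathsf H\}\lesssim\mathsf G\log(1+\mathsf H/\mathsf G)\lesssim\min\{\mathsf G\log(1/\epsilon),\mathsf H\}.\qquad∎$$

The benchmark of [1] is $(\mathsf D+L\sigma^2/n)/\sqrt T$, that is, $\epsilon\asymp T^{-1/4}$. For $\varsigma_H=0$, the same calculation gives $O(\rho^{-8/3})$ in place of the $O(n^{4/3}/\rho^{8/3})$ stated there.

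## IV. Proof Outline

We derive both theorems from four lemmas, which are proved in the appendices.

*Proof of Theorem 2.* Let $x_k=\bar\theta^{km}$, and let $\Delta_k$ be the matrix with rows $\theta_i^{km}-x_k$. Write $\mathbb E_k$ for expectation given the history up to iteration $km$. Averaging (2) gives
$$x_{k+1}=x_k-\gamma\big(\nabla f(x_k)+\delta_k+\xi_{k+1}\big),\tag{6}$$
where $\delta_k=\frac1n\sum_i\nabla f_i(\theta_i^{km})-\nabla f(x_k)$ and $\mathbb E_k\xi_{k+1}=0$. Put
$$s^2=3\sigma^2/n,\qquad B=8L_H\gamma^2\nu_m^2+4\varsigma_H\gamma\nu_m,$$
so that $B^2\lesssim\mathcal E$. The first lemma combines the Taylor expansion of [1] with the eigenvalue sum of [6].

**Lemma 1 (Consensus Error Bound).** *For all $k$, we have $\|\Delta_k\|_{L^4}\le4\gamma\sqrt n\,\nu_m$, $\mathbb E\|\delta_k\|^2\le B^2$ and $\mathbb E_k\|\xi_{k+1}\|^4\le s^4$.*

The next lemma replaces the usual descent lemma. Its bound does not involve $L$.

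**Lemma 2 (Displacement Bound).** *Let $\gamma L\le1/204$, $1\le K\le N$ and $\eta=s/\sqrt K+L_H\gamma^2s^2K+B$. For $0\le j\le K$,*
$$\mathbb E\|x_{S+j}-x_S\|^2\lesssim\gamma^2K^2\Big(\frac{\mathsf D}{\gamma N}+\eta^2\Big).$$

By (3), the choice of $K$ in Theorem 2 satisfies $K\le N$ and $s^2/K\le3\mathcal E$.

Suppose first that $K=1$. Smoothness gives
$$\mathbb E_kf(x_{k+1})\le f(x_k)-\tfrac\gamma2\|\nabla f(x_k)\|^2+\tfrac\gamma2\|\delta_k\|^2+\tfrac12L\gamma^2s^2 .$$
Summing over $k<N$ shows that each run has $\mathbb E\|\nabla f(\hat\theta)\|^2\lesssim\mathcal E$, and both claims follow.

Now let $K\ge2$. Then $K\le2\sigma^2/(n\mathcal E)$, so the third term of (3) gives $L_H\gamma^2K^2\le4/\sqrt{\mathcal E}$. In particular, $\eta^2\lesssim\mathcal E$. By (6),
$$\bar g:=\frac1K\sum_{j<K}\nabla f(x_{S+j})=\frac{x_S-x_{S+K}}{\gamma K}-\frac1K\sum_{j<K}(\delta_{S+j}+\xi_{S+j+1}).$$
Lemmas 1 and 2 therefore give $\mathbb E\|\bar g\|^2\lesssim\mathcal E$.

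Expand each $\nabla f(x_{S+j})$ around $\hat\theta$. The linear terms cancel, and Jensen's inequality yields
$$\|\nabla f(\hat\theta)-\bar g\|\le\frac{L_H}{2K}\sum_{j<K}\|x_{S+j}-\hat\theta\|^2\le\frac{L_H}2V .$$
Replacing $\hat\theta_i$ by $x_S$ can only increase $V_i$. Hence
$$L_H\,\mathbb EV\le\frac{L_H}K\sum_{j<K}\mathbb E\Big[\|x_{S+j}-x_S\|^2+\frac{\|\Delta_{S+j}\|_F^2}n\Big]\lesssim L_H\gamma^2(K^2\mathcal E+\nu_m^2)\lesssim\sqrt{\mathcal E}.$$
This proves the claim for a single run.

Denote the second run by primes. By independence, $\mathbb E\min\{V,V'\}^2\le\mathbb E[VV']=(\mathbb EV)^2$. Thus
$$\mathbb E\|\nabla f(\theta_{\rm out})\|^2\le2\,\mathbb E\big[\|\bar g\|^2+\|\bar g'\|^2\big]+\tfrac12L_H^2(\mathbb EV)^2\lesssim\mathcal E.\qquad∎$$

*Proof of Theorem 3.* The instance is a long slope with many barriers. A barrier pushes the iterates backwards if either noise or heterogeneity has spread them out. A related bias underlies the Local SGD lower bounds of [16]. Placing the noise in fresh coordinates follows [12].

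Let $C_0\ge3$ be the universal constant fixed in Appendix III, and set
$$r=\sqrt{\frac{2C_0\epsilon}{L_H}},\quad\tau=\frac r\epsilon,\quad R=\frac{\varsigma}{\varsigma_H}\in(0,\infty],\quad\varsigma'=\frac{\varsigma}{2C_0},\quad X=\frac{\mathsf D}{2\epsilon}.$$
We have $R\ge\max\{\varsigma/L,\sqrt{\varsigma/L_H}\}$. By taking $c$ small, we may assume that
$$L\tau,\quad\varsigma'/\epsilon,\quad X/r,\quad R/r\quad\text{exceed any prescribed universal constant.}\tag{7}$$
Fix a smooth function $\varphi$ with $\varphi=0$ on $(-\infty,1]$, $\varphi=1$ on $[3,\infty)$ and $0\le\varphi'\le1$.

**Lemma 3 (Hard Instance).** *There is an instance satisfying A2–A4, with initial gap at most $\mathsf D$, such that $\|\nabla f\|\ge\epsilon$ wherever the first coordinate is at most $X$.*

*On an event of probability at least $3/4$, the following holds up to time $T$ for all step sizes in $[0,1/L]$. All agents have the same first coordinate $x_t$, with $x_0=0$. There are $p_t\in[0,1]$ and $q_t,\alpha_t,v_t\ge0$ with $\alpha_t^2+v_t\le r^2q_t^2$ such that*
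$$x_{t+1}=x_t+\gamma_{t+1}\Big[\epsilon p_t-4\epsilon\varphi(q_t)\cos\frac{x_t}r-\frac{\varsigma'\alpha_t}{\sqrt{R^2+\alpha_t^2}}\cos\frac{x_t}R\Big],\tag{8}$$
$$\alpha_{t+1}\ge(1-\rho)\alpha_t+\gamma_{t+1}\varsigma',\tag{9}$$
$$v_{t+1}\ge(1-24\gamma_{t+1}/\tau)v_t+\gamma_{t+1}^2\sigma^2/n.\tag{10}$$

Call $I=[(2\pi k-1)r,(2\pi k+1)r]$, with $k\in\mathbb N$, a *barrier* if $I\subset(0,X)$ and $\cos(x/R)\ge1/2$ on $I$. On a barrier we also have $\cos(x/r)\ge1/2$.

The barriers are disjoint. Since $\cos(x/R)\ge1/2$ on each interval $[2\pi jR,(2\pi j+1)R]$, and everywhere if $R=\infty$, condition (7) implies that their number is $\gtrsim X/r$.

Suppose that $x_t>X$ for some $t\le T$. For a barrier $I$, let $t_2$ be the first time at which $x_t$ is to the right of $I$. Let $t_1-1$ be the last earlier time at which it is to the left of $I$. Put $T_I=t_2-t_1$. The intervals $[t_1,t_2)$ of different barriers are disjoint, because $x_t\in I$ throughout.

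**Lemma 4 (Crossing Time).** *Every barrier has $T_I\gtrsim\tau\mathsf G\,[1+\rho^{-1}\log(1+\mathsf H/\mathsf G)]$. For non-increasing step sizes, every barrier except the first also has $T_I\gtrsim\tau\mathsf H/\rho$.*

Sum over the barriers and use $\tau X/r=\mathsf D/(2\epsilon^2)$. For small $c$, the result contradicts the assumed bound on $T$. Thus $x_t\le X$ for all $t\le T$. ∎

## V. Examples

The table evaluates Corollary 2 for lazy weights, omitting logarithms. Each entry shows the transient time of [2] or [5], followed by the optimal one.

| Graph | $\rho$ | $\varsigma_H=0$ | $\varsigma_H>0$ |
|---|---|---|---|
| hypercube, transitive expander | $\tilde\Theta(1)$ | $n^{5/3}\to n$ | $n^3\to n$ |
| 5-dimensional torus | $n^{-2/5}$ | $n^{41/15}\to n^{11/5}$ | $n^{23/5}\to n^{11/5}$ |
| 3-dimensional torus | $n^{-2/3}$ | $n^{31/9}\to n^{31/9}$ | $n^{17/3}\to n^{13/3}$ |
| ring | $n^{-2}$ | $n^7\to n^7$ | $n^{11}\to n^{11}$ |

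## VI. Conclusions

For fixed positive gradient heterogeneity, we have determined the iteration complexity of DSGD under the assumptions of [1] up to a constant. With non-increasing step sizes, Hessian homogeneity always shortens the transient time. With the best step sizes, it does so by more than logarithms only when $\rho\ll n^{-1/2}$.

The upper bounds remain valid for $\varsigma=0$, but we do not claim that they are tight there. The lower bound uses a high-dimensional instance. It does not cover step sizes that are negative, exceed $1/L$, or differ between agents.

## Appendix I. Proof of Lemma 1

Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. Let $F_k$ have rows $\nabla f_i(\theta_i^{km})-\nabla f(x_k)$, and let $\Xi_k$ have the corresponding gradient noises as rows. Unrolling (2) and using $\Pi\mathbf 1=0$ gives
$$\Delta_k=-\gamma\sum_{j=1}^kW^{jm-1}\Pi\,(F_{k-j}+\Xi_{k-j}).$$
By A1,
$$\sum_{j\ge1}\|W^{jm-1}\Pi\|\le\chi_m,\qquad\sum_{j\ge1}\|W^{jm-1}\Pi\|_F^2=n\kappa_m .$$

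The noise part is a sum of rank-one matrices, one for each time and agent. Ordered by time and then by agent, they are martingale differences. By Lemma 5 and A3, their sum has $L^4$ norm at most $\gamma\sigma\sqrt{3n\kappa_m}$.

By A2 and A4, $\|F_k\|_F\le L\|\Delta_k\|_F+\sqrt n\,\varsigma$. Therefore
$$\|\Delta_k\|_{L^4}\le\gamma\sqrt{3n}\,\nu_m+\gamma L\chi_m\max_{j<k}\|\Delta_j\|_{L^4}.$$
Since $\Delta_0=0$ and $\gamma L\chi_m\le1/2$, induction proves the first claim.

As in [1], expand $\nabla f_i$ around $x_k$ and subtract $\sum_i\nabla^2f(x_k)(\theta_i^{km}-x_k)=0$. This gives
$$\|\delta_k\|\le\frac{L_H}{2n}\|\Delta_k\|_F^2+\frac{\varsigma_H}{\sqrt n}\|\Delta_k\|_F,$$
and the second claim follows. The third follows from Lemma 5, applied conditionally to the $n$ independent noises. ∎

## Appendix II. Proof of Lemma 2

We use a perturbed iterate [14] from which recent noise in directions of positive curvature has been removed. Splitting the space by the sign of the curvature is an idea from [10], and our penalty is a truncated form of the cubic in [15]. The Hessian is frozen at an *anchor* that is refreshed at random. The construction is used only in the analysis, and $\mathbb E_k$ now also conditions on its past random choices.

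**Step 1: preliminaries.** Let $\omega(t)=\min\{L_Ht,2L\}$. Then $\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega(\|x-y\|)$, and for $t,t'\ge0$,
$$\omega(t+t')\le\omega(t)+L_Ht',\qquad\omega(t)t'\le\omega(t)t+L_Ht'^2.\tag{11}$$
For the second inequality, consider $t'\le t$ and $t'>t$ separately.

Define $\psi(d)=\int_0^{\|d\|}t\,\omega(t)\,dt$. Its gradient $\omega(\|d\|)d$ is Lipschitz, and
$$\tfrac13\omega(\|d\|)\|d\|^2\le\psi(d)\le\tfrac13L_H\|d\|^3,\qquad0\preceq\nabla^2\psi(d)\preceq2\omega(\|d\|)I .$$
The Hessian exists off one sphere, which any line meets at most twice.

Let $P(a)$ be the orthogonal projector onto the eigenspaces of $\nabla^2f(a)$ with positive eigenvalues, and let $Q(a)=I-P(a)$.

**Step 2: construction.** Start with $a_0=x_0$ and $u_0=0$. Given $(a_k,u_k)$, put
$$y_k=x_k+u_k,\quad d_k=y_k-a_k,\quad g_k=\nabla f(y_k),\quad\mu_k=\omega(\|d_k\|)\|d_k\|,\quad\Phi_k=f(y_k)+\psi(d_k).$$
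We drop the index $k$ within a step.

With probability $\pi=51\gamma\,\omega(\|d\|)\le1/2$, using independent randomness, *refresh* by setting $(a',u')=(y,P(y)u)$. Otherwise set $(a',u')=(a,u)$. Define $y',d',g',\mu',\Phi'$ from $(x_k,a',u')$ as above. With $A=\nabla^2f(a')$, let
$$a_{k+1}=a',\qquad u_{k+1}=(1-1/K)(I-\gamma A)u'+\gamma P(a')\xi_{k+1}.$$

By induction $u'$ lies in the range of $P(a')$, so $\|(I-\gamma A)u'\|\le\|u'\|\le\|u\|$. Lemma 5 gives $\|u_{k+1}\|_{L^4}^2\le(1-1/K)\|u_k\|_{L^4}^2+3\gamma^2s^2$. Hence $\|u_k\|_{L^4}^2\le3\gamma^2s^2K$, and
$$e_k:=\eta+\|\delta_k\|+\frac{\|u_k\|}{\gamma K}+L_H\|u_k\|^2\quad\text{satisfies}\quad\mathbb Ee_k^2\lesssim\eta^2.$$
Applying (11) with $t'=51\|u\|$ gives
$$\pi\|u\|\le\gamma(\mu+51^2e).\tag{12}$$

**Step 3: the refresh.** On a refresh, $y'=y-Q(y)u$ and $d'=-Q(y)u$. Thus $\mu'\le\mu+e$ whether or not a refresh occurs.

The curvature of $f$ at $y$ along $Q(y)u$ is nonpositive. On a refresh, Taylor's formula therefore gives
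$$\Phi'-\Phi\le\|g\|\|u\|+\tfrac12L_H\|u\|^3-\psi(d)\le\|u\|(\|g\|+e)-\tfrac13\mu\|d\|.$$
Multiply by $\pi$, and use (12) and $ab\le4a^2+b^2/16$. For a universal constant $C$,
$$\mathbb E_k\Phi'-\Phi\le\gamma\big[(\mu+51^2e)(\|g\|+e)-17\mu^2\big]\le\gamma\big[\tfrac18\|g\|^2-9\mu^2+Ce^2\big].\tag{13}$$

**Step 4: the gradient step.** By (6), $y_{k+1}=y'-\gamma w-\gamma\zeta$, where
$$w=\nabla f(x_k)+Au'+\delta_k+\frac{(I-\gamma A)u'}{\gamma K},\qquad\zeta=Q(a')\xi_{k+1}.$$
Since $x_k=y'-u'$, inequality (11) gives
$$\|\nabla f(x_k)+Au'-g'\|\le\omega(\|d'\|+\|u'\|)\|u'\|\le\mu'+2L_H\|u'\|^2 .$$
Consequently $\|w-g'\|\le\mu'+2e$.

The function $F=f+\psi(\cdot-a')$ is $5L$-smooth, and $\|\nabla F(y')-g'\|=\mu'$. Using $2\langle g',w\rangle=\|g'\|^2+\|w\|^2-\|w-g'\|^2$, we obtain
$$\begin{aligned}F(y'-\gamma w)-\Phi'&\le\gamma\big[-\langle g',w\rangle+\mu'\|w\|+\tfrac52L\gamma\|w\|^2\big]\\&\le\gamma\big[-\tfrac12\|g'\|^2-\tfrac14\|w\|^2+3\mu'^2+4e^2\big].\end{aligned}\tag{14}$$

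Next, $\zeta^\top A\zeta\le0$. On the segment from $y'-\gamma w$ to $y_{k+1}$, the second derivative of $F$ along $\zeta$ is therefore at most
$$3\,\omega\big(\|d'\|+\gamma\|w\|+\gamma\|\zeta\|\big)\|\zeta\|^2 .$$
Let $\mathbb E'$ also condition on the outcome of the refresh. Since $\mathbb E'\zeta=0$,
$$\mathbb E'\Phi_{k+1}-F(y'-\gamma w)\le\tfrac32\gamma\big[\gamma s^2\omega(\|d'\|)+L_H\gamma^2s^2\|w\|+L_H\gamma^2s^3\big].$$
By (11) with $t'=\gamma s\sqrt K$, the first term in the bracket is at most $\eta(\mu'+\eta)$. The other two are at most $\eta\|w\|$ and $\eta^2$. Young's inequality gives
$$\mathbb E'\Phi_{k+1}-F(y'-\gamma w)\le\gamma\big[\mu'^2+\tfrac18\|w\|^2+9e^2\big].\tag{15}$$

Add (13)–(15). We have $4\mu'^2\le8\mu^2+8e^2$. We also have $\mathbb E_k\|g'\|^2\ge\frac12\|g\|^2$, because $\pi\le1/2$. Thus
$$\mathbb E_k\Phi_{k+1}-\Phi_k\le\gamma\big[-\tfrac18\mathbb E_k\|w_k\|^2-\mu_k^2+(C+21)e_k^2\big].$$
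Since $\Phi_0=f(x_0)$ and $\Phi_k\ge\inf f$,
$$\sum_{k<2N}\mathbb E\big[\|w_k\|^2+\mu_k^2+e_k^2\big]\lesssim\mathsf D/\gamma+N\eta^2.\tag{16}$$

**Step 5: the displacement.** Let $J_k=y_k'-y_k$. By (12),
$$\|\mathbb E_kJ_k\|\lesssim\gamma(\mu_k+e_k),\qquad\mathbb E_k\|J_k\|^2\le\pi\|u_k\|^2\lesssim\gamma^2K(\mu_k+e_k)e_k .$$
Split the increment as
$$y_{k+1}-y_k=(\mathbb E_kJ_k-\gamma w_k)+(J_k-\mathbb E_kJ_k-\gamma\zeta_k).$$
The second parts are martingale differences, and $\mathbb E\|\zeta_k\|^2\le s^2\le K\eta^2$. Apply Cauchy–Schwarz to the first parts and orthogonality to the second. For $j\le K$, this gives
$$\mathbb E\|y_{k+j}-y_k\|^2\lesssim\gamma^2K\sum_{l=k}^{k+K-1}\mathbb E\big[\|w_l\|^2+\mu_l^2+e_l^2\big].$$
Average over $k<N$. Each index $l<2N$ appears at most $K$ times, so (16) proves the required bound for $y$. It transfers to $x=y-u$ because $\mathbb E\|u_k\|^2\le3\gamma^2K^2\eta^2$. ∎

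## Appendix III. Proof of Lemma 3

**The instance.** Let $E$ be the orthogonal projector onto the eigenspace of $W$ for $1-\rho$. It is a polynomial in $W$, so its diagonal is constant by A5. Its columns therefore have equal norms. Normalize them to unit vectors $b_1,\dots,b_n\in\mathbb R^n$. Then
$$\sum_ib_i=0,\qquad\sum_jW_{ij}b_j=(1-\rho)b_i .$$

Write $\theta=(x,y,z)\in\mathbb R\times\mathbb R^n\times\mathbb R^{2n^2T^2}$ and $q=\|(y,z)\|/r$. Take $\theta^0=0$ and
$$f(\theta)=-\epsilon\int_0^x\Big(1-\varphi\Big(\frac{t-X}r\Big)\Big)dt+\epsilon r\Big(4\varphi(q)\sin\frac xr+8\sqrt{1+q^2}\Big),$$
$$f_i(\theta)=f(\theta)-\varsigma'\langle b_i,y\rangle\Big(3-\frac{\sin(x/R)}{\sqrt{1+\|y\|^2/R^2}}\Big).$$
For $R=\infty$ the last fraction is zero. The $f_i$ average to $f$.

A sample of agent $i$ is a pair $(i,\zeta)$, where $\zeta$ is a uniformly random signed coordinate vector in the $z$-space. The loss is $f_i(\theta)+\sigma\langle\zeta,z\rangle$, so A3 holds.

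**Verification of the assumptions.** By scaling, there is a dimension-free constant $C_0\ge3$ with two properties. The $k$th derivative of $f$ has norm at most $C_0\epsilon r^{1-k}$ for $k=2,3$. The $k$th derivative of $f_i-f$ has norm at most $C_0\varsigma'R^{1-k}$ for $k=1,2,3$.

For $f$, these bounds are $C_0/\tau\le L/2$ and $L_H/2$. For $f_i-f$, they are $\varsigma/2$, $\varsigma_H/2\le L/2$ and $\varsigma_H^2/(2\varsigma)\le L_H/2$. This proves A2 and A4. By (7), $f(0)-\inf f\le\epsilon(X+7r)\le\mathsf D$.

**The gradient.** We have $\nabla_{(y,z)}f=h\cdot(y,z)$ for a scalar $h=h(x,q)$ with
$$hrq=\epsilon\Big(4\varphi'(q)\sin\frac xr+\frac{8q}{\sqrt{1+q^2}}\Big).$$
Hence $0\le h\le12/\tau$ and $hrq\le12\epsilon$. If $q\ge1$, then $hrq\ge(8/\sqrt2-4)\epsilon\ge\epsilon$. If $q\le1$ and $x\le X$, then $\partial_xf=-\epsilon$. So $\|\nabla f\|\ge\epsilon$ on $\{x\le X\}$.

**The dynamics.** With probability at least $3/4$, the $nT$ noise vectors use distinct coordinates. This event does not depend on the step sizes. On it, we show by induction that:

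- all agents share the coordinate $x_t$;
- $y_i^t=\alpha_tb_i$ with $\alpha_t\ge0$;
- the Gram matrix $\Gamma_t=(\langle z_i^t,z_j^t\rangle)_{ij}$ is a polynomial in $W$.

These statements hold at $t=0$. If they hold at time $t$, then by A5 all agents have the same values $q_t$ and $h_t$. The $x$-component of (2) is then (8) for every agent, with $p_t=1-\varphi((x_t-X)/r)$.

The $y$-component gives
$$\alpha_{t+1}=(1-\rho-\gamma_{t+1}h_t)\alpha_t+\gamma_{t+1}\varsigma'\Big(3-\frac{\sin(x_t/R)}{(1+\alpha_t^2/R^2)^{3/2}}\Big).$$
This implies (9), because $h_t\alpha_t\le12\epsilon\le\varsigma'$.

The new noise vectors are orthonormal and orthogonal to every $z_i^t$. Therefore
$$\Gamma_{t+1}=(W-\gamma_{t+1}h_tI)^2\,\Gamma_t+\gamma_{t+1}^2\sigma^2I,$$
which completes the induction.

Finally, let $v_t=\mathbf 1^\top\Gamma_t\mathbf 1/n^2$. Then $v_t\le\operatorname{tr}\Gamma_t/n=\|z_i^t\|^2$, so $\alpha_t^2+v_t\le r^2q_t^2$. Also $v_{t+1}=(1-\gamma_{t+1}h_t)^2v_t+\gamma_{t+1}^2\sigma^2/n$, which gives (10). ∎

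## Appendix IV. Proof of Lemma 4

**Step 1: entering the barrier.** By (7) and (8), every step changes $x$ by at most $(5\epsilon+\varsigma')/L\le R/2$. So $x_{t_1-1}$ is within $R/2$ of the left end of $I$, and $\cos(x_{t_1-1}/R)\ge0$. The entering step is then at most $5\epsilon/L\le r$. Since $I$ has length $2r$, we get $x_{t_2}-x_{t_1}\ge r$.

**Step 2: good times.** Let $r_1=8\epsilon R/\varsigma'\le R$. Call $t\in[t_1,t_2)$ *good* if $q_t<3$ and $\alpha_t<r_1$, and *bad* otherwise.

Both cosines in (8) are at least $1/2$ on $I$, so the bracket in (8) is at most $\epsilon$. At a bad time one of the two subtracted terms is at least $2\epsilon$, so the bracket is at most $-\epsilon$.

Let $M$ and $M'$ be the sums of $\gamma_{t+1}$ over good and bad times, respectively. Step 1 gives $\epsilon(M-M')\ge r$. Therefore
$$M\ge\tau,\qquad M'\le M.\tag{17}$$

**Step 3: noise forces small steps.** Put $\Psi_t=\min\{v_t/r^2,10\}$ and $\phi_t=\gamma_{t+1}^2\sigma^2/(nr^2)$. By (7) and (10),
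$$\Psi_{t+1}\ge\Psi_t+\min\{\phi_t,10-\Psi_t\}-240\gamma_{t+1}/\tau .$$
At good times $\Psi_t<9$. Summing and using (17) gives
$$\sum_{t\text{ good}}\min\{\phi_t,1\}\le10+240(M+M')/\tau\le490M/\tau .$$

Let $\gamma_*=\min\{1/L,\ 1000nr^2/(\tau\sigma^2)\}$, so that $1/\gamma_*\asymp\mathsf G$. If $\gamma_*<\gamma_{t+1}\le1/L$, then $\min\{\phi_t,1\}\ge1000\gamma_{t+1}/\tau$, because $L\tau\ge1000$. Such steps contribute less than half of $M$. Thus
$$\sum_{t\text{ good},\ \gamma_{t+1}\le\gamma_*}\gamma_{t+1}\ge\frac\tau2,\qquad\text{and so}\qquad T_I\ge\frac{\tau}{2\gamma_*}\gtrsim\tau\mathsf G.\tag{18}$$

**Step 4: heterogeneity forces waiting.** Let $a=\min\{3r,r_1\}$ and $\beta=\varsigma'/(2a)$, so that $\beta\asymp\mathsf H$. Put $Y_t=1+\alpha_t/a$. By (9),
$$Y_{t+1}\ge(1-\rho)Y_t+2\beta\gamma_{t+1}.$$
At a good time $Y_t<2$, and hence $Y_{t+1}\ge(1-\rho)(1+\beta\gamma_{t+1})Y_t$. At every time $Y_{t+1}\ge(1-\rho)Y_t$.

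Multiply these inequalities from $t_1$ up to the last good time $t_*$. Since $Y_{t_1}\ge1$, $Y_{t_*}<2$ and $-\log(1-\rho)\le2\rho$,
$$\sum_{t\text{ good},\ t<t_*}\log(1+\beta\gamma_{t+1})\le2\rho T_I+\log2 .$$
Omitting $t_*$ reduces the sum in (18) by at most $1/L\le\tau/4$. By concavity of the logarithm, the left side above is therefore at least
$$\Lambda:=\frac{\tau}{4\gamma_*}\log(1+\beta\gamma_*)\ge\frac{\log2}4\min\{\beta\tau,L\tau\}.$$

Since $\beta\tau\ge\varsigma'/(6\epsilon)$, condition (7) gives $\Lambda\ge4$. It follows that $T_I\ge\Lambda/(4\rho)\ge1/\rho$. As $\Lambda\asymp\tau\mathsf G\log(1+\mathsf H/\mathsf G)$, this and (18) prove the first claim.

**Step 5: non-increasing step sizes.** By Step 4, every crossing after the first starts at a time $t_1\ge1/\rho$. At a good time $t$ of such a crossing, (9) and monotonicity give
$$a>\alpha_t\ge\varsigma'\gamma_{t+1}\frac{1-(1-\rho)^t}{\rho}\ge\frac{\varsigma'\gamma_{t+1}}{2\rho}.$$
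Thus $\gamma_{t+1}\le\rho/\beta$, and (17) yields $T_I\ge\tau\beta/\rho\gtrsim\tau\mathsf H/\rho$. ∎

## Appendix V. An Auxiliary Lemma

The following inequality is standard; see [17]. We include a proof.

**Lemma 5.** *Let $X,Y$ be random elements of a Euclidean space with finite fourth moments and $\mathbb E[Y\mid X]=0$. Then $\|X+Y\|_{L^4}^2\le\|X\|_{L^4}^2+3\|Y\|_{L^4}^2$.*

*Proof.* For $\delta>0$, let $g(t)=\delta+\mathbb E\|X+tY\|^4$. Then $g'(0)=0$, and
$$g''(t)\le12\,\mathbb E\big[\|X+tY\|^2\|Y\|^2\big]\le12\sqrt{g(t)}\,\|Y\|_{L^4}^2 .$$
Hence $(\sqrt g)''\le g''/(2\sqrt g)\le6\|Y\|_{L^4}^2$. Integrate twice over $[0,1]$ and let $\delta\to0$. ∎
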